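\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
\newcommand{\tT}{\tilde T}
\newcommand{\tm}{\tilde m}
\newcommand{\tR}{\tilde{\mathcal R}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Inclusions between the reachable spaces of\\ uniformly ensemble controllable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the exactly reachable spaces of two families of real linear systems that depend continuously on a parameter in a compact interval and are driven by parameter-independent $L^2$-inputs. Let $(\tA,\tB)$ be uniformly ensemble controllable. We prove that a drift $A$ of the same size admits an input matrix with which it reaches every target that $(\tA,\tB)$ reaches if and only if $\sum q_{jk}A^j\tA^k=0$ for a weakly hyperbolic polynomial $q$. Neither smoothness nor commutativity is assumed. For a prescribed single-input pair $(A,b)$ we characterize the inclusion completely, and the relation is then affine or of Klein--Gordon type. Among uniformly ensemble controllable single-input pairs, the reproducing kernel of the reachable space determines the pair up to time scaling, time reversal and a sign, although the space itself does not.
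\end{abstract}

\section{Introduction}

An ensemble is a family of control systems, indexed by a parameter, whose members all receive the same input. A linear ensemble is uniformly ensemble controllable if every continuous family of terminal states can be approached uniformly. Criteria for this property can be found in \cite{DS,HS,LQ}. The targets that can be hit exactly then form a dense but proper subspace, cf.\ \cite{Tri}.

This subspace governs the computation of inputs. Sch\"onlein \cite{Sch} gives it the structure of a reproducing kernel Hilbert space, whose kernel matrices are the Gramians of finite parallel connections, and proves that moment collocation converges for targets in it. We ask how this space depends on the system. \emph{When does one ensemble reach all the targets that another one reaches, and does the kernel determine the ensemble?} To our knowledge these questions have not been studied. In finite dimensions, all controllable systems of a given size have the same reachable space. For the heat equation, the reachable space survives suitably small perturbations of the generator \cite{ELT}. We show that for ensembles an inclusion forces an algebraic identity between the two drifts, even if the data are merely continuous, and we determine which identities occur.

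The closest earlier results concern composition operators. If both ensembles are scalar with a single constant input coefficient, the first question is essentially which maps act by composition on the Paley--Wiener space. Only affine maps do \cite{CCG}, even when no regularity is assumed in advance \cite{IIS}. With several inputs or states this answer is no longer correct. Non-affine relations are familiar from the transmutation method, which converts controls for one equation into controls for another by means of an auxiliary partial differential equation, cf.\ \cite{EZ,Mil,Rus}. Our sufficiency proof follows that method, combined with the Gevrey theory of weakly hyperbolic equations \cite[Section~12.7]{Hor}. The main new point is the converse. It starts with a dimension count in the spirit of Burchnall and Chaundy \cite{BC}, and its conclusion resembles G\aa rding's theorem on the necessity of hyperbolicity \cite{Gar}. Here, however, no differential equation is given beforehand. Concerning the second question, Tr\'elat and Zuazua \cite{TZ} recover a symmetric finite-dimensional single-input system from the small-time expansion of its Gramian. We use a single fixed horizon.

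Section~\ref{sec:problem} fixes the notation and expresses inclusion in terms of Gramians. Section~\ref{sec:hyp} contains the main result, which characterizes the drifts for which some input matrix yields an inclusion. Section~\ref{sec:trans} shows that, for independent inputs, every inclusion is a transmutation, and settles the case of a prescribed single input. Section~\ref{sec:kernel} treats equal kernels, for single-input ensembles and for scalar ensembles with any number of inputs.

\section{Problem statement and preliminaries}\label{sec:problem}

Let $\p\subset\mathbb R$ be a compact interval of positive length, and let $C_{n,m}(\p)$ denote the continuous maps from $\p$ to $\mathbb R^{n\times m}$. A pair $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ defines the ensemble
\[
\tfrac{\partial z}{\partial t}(t,\theta)=A(\theta)z(t,\theta)+B(\theta)u(t),\qquad z(0,\theta)=0 .
\]
Fix a horizon $T>0$. If the input is read backwards in time, the reachability operator $\R\colon L^2_m([0,T])\to C_n(\p)$ and the reproducing kernel of its range are
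\begin{align*}
\R u(\theta)&=\int_0^Te^{sA(\theta)}B(\theta)u(s)\,ds,\\
Q(\theta,\eta)&=\int_0^Te^{sA(\theta)}B(\theta)B(\eta)^\trans e^{sA(\eta)^\trans}ds .
\end{align*}
For moments $\theta_1<\dots<\theta_N$, the block matrix $W_\parallel=(Q(\theta_k,\theta_l))_{k,l}$ is the Gramian of the parallel connection of the corresponding members.

The pair is \emph{uniformly ensemble controllable} if $\I\R$ is dense in $C_n(\p)$. This is equivalent to the density of the span of the columns of all $A^kB$, so it does not depend on $T$, cf.\ \cite{DS,Tri}. In this case all finite parallel connections are controllable, and the Hautus test gives:
\begin{enumerate}
\item[(P1)] every member $(A(\theta),B(\theta))$ is controllable;
\item[(P2)] a complex number is an eigenvalue of $A(\theta)$ for at most $m$ values of $\theta$.
\end{enumerate}
In particular, the union of the spectra $\sigma(A(\theta))$ is an infinite bounded set.

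Throughout, $(\tA,\tB)\in C_{n,n}(\p)\times C_{n,\tm}(\p)$ is a \emph{uniformly ensemble controllable} reference pair with horizon $\tT>0$. The objects associated with it carry a tilde.

\begin{definition}
The triple $(A,B,T)$ emulates $(\tA,\tB,\tT)$ if $\I\tR\subset\I\R$.
\end{definition}

An emulating pair is itself uniformly ensemble controllable. The next lemma is the form that the theorems of Aronszajn \cite{Aro} and Douglas \cite{Dou} take here.

\begin{lemma}\label{lem:gram}
The following are equivalent:
\begin{enumerate}
\item[(a)] $(A,B,T)$ emulates $(\tA,\tB,\tT)$;
\item[(b)] $\tR=\R K$ for a bounded operator $K$;
\item[(c)] there is a $C>0$ with $\tilde W_\parallel\le C\,W_\parallel$ for every finite set of moments.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (a), let $Ku$ be the solution of $\R w=\tR u$ of minimal norm. Then $K$ is linear with closed graph, which gives (b). Statement (b) implies (c) with $C=\|K\|^2$.

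Assume (c), let $f=\tR u$, and take nested sets of moments with dense union. Let $F_N$ stack the values of $f$ at the moments. The input of minimal norm that steers the parallel connection of $(A,B)$ to $F_N$ has squared norm
\[
F_N^\trans W_\parallel^{-1}F_N\le C\,F_N^\trans\tilde W_\parallel^{-1}F_N\le C\|u\|^2 .
\]
A weak cluster point $w$ of these inputs satisfies $\R w=f$ on a dense set, hence on $\p$.
\end{proof}

We write $\hat u(x)=\int e^{xs}u(s)\,ds$ for $x\in\CC$. For an entire function $F=\sum f_kx^k$ whose values are vectors or matrices with $m$ rows, put $F[A,B]=\sum A^kBf_k$. Then
\begin{equation}\label{eq:module}
\R u=\hat u[A,B],\qquad (\phi F)[A,B]=\phi(A)\,F[A,B]
\end{equation}
for scalar entire $\phi$. Let $\E$ be the integral domain of entire functions of exponential type that grow at most polynomially on $i\mathbb R$. We use two classical facts, cf.\ \cite{Koo}. First, every nonzero $F\in\E$ satisfies
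\begin{equation}\label{eq:logint}
\int_{\mathbb R}\frac{\big|\log|F(i\xi)|\big|}{1+\xi^2}\,d\xi<\infty .
\end{equation}
Second, by the Paley--Wiener theorem, an entire $F$ equals $\hat w$ for some $w\in L^2([0,T],\CC)$ if and only if $F\in L^2(i\mathbb R)$ and $|F(x)|\le Ce^{T(\re x)^+}$.

The letter $C$ denotes changing positive constants. A subset of $\CC$ is called discrete if it has no accumulation point in $\CC$.

\section{Hyperbolic relations}\label{sec:hyp}

\begin{definition}
A polynomial $q\in\CC[x,y]$ of degree $d\ge1$ is weakly hyperbolic if
\[
q(x,y)=\prod_{j=1}^d(y-c_jx)+\text{terms of degree less than }d
\]
with real $c_1,\dots,c_d$. These numbers are its slopes, and $c(q):=\max_j|c_j|$.
\end{definition}

Products of such polynomials are weakly hyperbolic, and so are their nonconstant factors after normalization. The roots of $q(x,\cdot)$ are $O(1+|x|)$ and can be labelled so that $y_j=c_jx+o(|x|)$ as $x\to\infty$. Every root $y$ satisfies $\prod_j|y-c_jx|\le C(1+|x|)^{d-1}$, and therefore
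\begin{equation}\label{eq:roots}
|\re y|\le c(q)\,|\re x|+C(1+|x|)^{1-1/d}.
\end{equation}

The matrices $A(\theta)$ and $\tA(\theta)$ need not commute. For an entire function $H=\sum h_{jk}x^jy^k$ we use the ordered substitution
\[
H(A,\tA):=\sum_{j,k}h_{jk}A^j\tA^k .
\]
Let $\Pi_\lambda(\theta)$ and $\tilde\Pi_\mu(\theta)$ be the spectral projections of $A(\theta)$ and $\tA(\theta)$ onto their generalized eigenspaces. The \emph{joint spectrum} is the bounded set
\[
\Sigma:=\{(\lambda,\mu)\in\CC^2\mid \Pi_\lambda(\theta)\tilde\Pi_\mu(\theta)\ne0\text{ for some }\theta\in\p\}.
\]

\begin{lemma}\label{lem:joint}
Let $H$ be entire. If $H(A,\tA)=0$, then $H$ vanishes on $\Sigma$. If $H$ vanishes on $\Sigma$, then $(H^{2n-1})(A,\tA)=0$. Moreover, $\Sigma$ is nonempty and has no isolated points.
\end{lemma}

\begin{proof}
Fix $\theta$. The operators $LX=A(\theta)X$ and $RX=X\tA(\theta)$ on $\CC^{n\times n}$ commute, and $H(A,\tA)(\theta)=H(L,R)I$. The space $\CC^{n\times n}$ is the direct sum of the invariant subspaces $\Pi_\lambda\CC^{n\times n}\tilde\Pi_\mu$. On such a summand $(L-\lambda)^n=(R-\mu)^n=0$. Thus $H(L,R)$ is invertible there if $H(\lambda,\mu)\ne0$, and otherwise its $(2n-1)$st power vanishes there. The component of $I$ in this summand is $\Pi_\lambda\tilde\Pi_\mu$. This proves the first two claims and $\Sigma\ne\emptyset$.

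Let $\Pi_\lambda(\theta)\tilde\Pi_\mu(\theta)\neq0$. The Riesz projections for small discs around $\lambda$ and $\mu$ are continuous in the parameter, so their product stays nonzero near $\theta$. Every nearby parameter therefore contributes a point of $\Sigma$ in the product of the discs. By (P2) for $(\tA,\tB)$, only finitely many parameters can contribute $(\lambda,\mu)$ itself.
\end{proof}

Suppose that $\Sigma$ lies in the zero set of a weakly hyperbolic polynomial. By Lemma~\ref{lem:joint}, the Zariski closure of $\Sigma$ is then a curve, and each of its irreducible components contains infinitely many points of $\Sigma$. It is the zero set of a unique square-free weakly hyperbolic polynomial $p$, which we call the \emph{spectral polynomial}. It is real, because $\Sigma$ is invariant under conjugation. By (P2), no component is a horizontal line. The identity theorem, applied on the normalizations of the components, gives:
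\begin{equation}\label{eq:cont}
\text{an entire function that vanishes on $\Sigma$ vanishes on $\{p=0\}$.}
\end{equation}

The following lemma is the source of both algebraicity and hyperbolicity.

\begin{lemma}\label{lem:key}
Let $\tau>0$, and let
\[
H_1(x,y)=\sum_{k=0}^rF_k(x)y^k,\qquad H_2(x,y)=\sum_{k=0}^rE_k(x)e^{k\tau y}
\]
be nonzero functions with $F_k,E_k\in\E$. Then every bounded subset of $\{H_1=H_2=0\}$ is contained in the union of finitely many vertical lines $\{x=x_0\}$ and the zero set of a weakly hyperbolic polynomial.
\end{lemma}

\begin{proof}
The analytic set $\{H_1=H_2=0\}$ has dimension at most one, and only finitely many of its irreducible components meet a bounded set. A point is covered by a polynomial $y-y_0$, which is weakly hyperbolic. It remains to treat a one-dimensional component $Z$ that is not a vertical line.

Outside a discrete set $\Delta$ of values of $x$, the zero set of $H_1$ is a finite unbranched covering, and $Z$ is the closure of one of its connected components. Let $y_1(x),\dots,y_d(x)$ be the locally holomorphic sheets of this component, and put
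\[
q(x,y)=\prod_{j=1}^d(y-y_j(x)),\qquad h(x)=\max_j|\re y_j(x)| .
\]
Let $E_a$ and $E_b$ be the first and the last nonzero coefficient of $H_2$. The number $e^{\tau y_j(x)}$ is a nonzero root of $\sum_kE_k(x)w^k$. The elementary bound for the roots of a polynomial, applied to this number and to its reciprocal, gives
\begin{equation}\label{eq:h}
\tau h(x)\le 2\log\sum_k|E_k(x)|-\log|E_a(x)E_b(x)|
\end{equation}
off the zeros of $E_aE_b$.

\emph{Step 1: the coefficients of $q$ are entire.} Near $x_0\in\Delta$, a cycle of sheets is a Laurent series $y=\sum a_k\zeta^k$ in a root $\zeta$ of $x-x_0$. By \eqref{eq:h}, $\re y=O(\log(1/|\zeta|))$. Taking Fourier coefficients on $|\zeta|=\rho$ yields $a_{-k}\rho^{-k}+\bar a_k\rho^k=O(\log(1/\rho))$, so $a_{-k}=0$ for $k\ge1$. Hence the sheets are locally bounded and the coefficients of $q$ extend across $\Delta$. The function $h$ extends to a continuous subharmonic function on $\CC$.

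\emph{Step 2: $q$ is a polynomial of degree $d$.} By Jensen's formula, the mean of $\log|E_aE_b|$ over $|x|=\rho$ is bounded below for $\rho\ge1$. So the mean of $h$ over this circle is $O(\rho)$. Since $h\ge0$, the Poisson inequality gives a $C_0>0$ with $h(x)\le C_0\rho$ whenever $|x|\le\rho$ and $\rho\ge1$. The function
\[
v(x)=\log\frac{|q(x,2C_0\rho)|}{(C_0\rho)^d}=\sum_{j=1}^d\log\Big|2-\frac{y_j(x)}{C_0\rho}\Big|
\]
is therefore harmonic in $|x|<\rho$, and all terms of the sum are nonnegative. As $v(0)$ is bounded independently of $\rho$, Harnack's inequality gives $|y_j(x)|\le C\rho$ for $|x|\le\rho/2$. Thus the coefficient of $y^{d-k}$ in $q$ is a polynomial of degree at most $k$.

\emph{Step 3: the slopes are real.} The leading form of $q$ is $\prod_j(y-c_jx)$ with $c_j\in\CC$, and $y_j=c_jx+o(|x|)$. If some $c_j$ were not real, then $h(i\xi)\ge|\xi|/C$ for large real $|\xi|$. But \eqref{eq:logint} and \eqref{eq:h} show that $h(i\xi)/(1+\xi^2)$ is integrable. So $q$ is weakly hyperbolic, and it vanishes on $Z$.
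\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $(\tA,\tB)$ be uniformly ensemble controllable, $A\in C_{n,n}(\p)$ and $T,\tT>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] there are $m$ and $B\in C_{n,m}(\p)$ such that $(A,B,T)$ emulates $(\tA,\tB,\tT)$;
\item[(b)] $\Sigma$ lies in the zero set of a weakly hyperbolic polynomial;
\item[(c)] $q(A,\tA)=0$ on $\p$ for a real weakly hyperbolic polynomial $q$.
\end{enumerate}
For every $m$ as in (a), the spectral polynomial satisfies $\deg p\le mn\tm$. If (c) holds and $T>c(q)\tT$, then $m=\tm\deg q$ inputs suffice.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): Put $r=mn\tm$ and $\tau=\tT/(2r)$. Choose $g\in C_c^\infty(0,\tT/2)$, nonnegative with integral one, and supported so close to $0$ that $\hat g$ has no zero on the spectra of the $\tA(\theta)$. By (P1), the matrix
\[
\mathcal K=\hat g(\tA)\,\big(\tB,\ \tA\tB,\ \dots,\ \tA^{n-1}\tB\big)
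\]
has rank $n$ for every $\theta$.

Let $h_0,\dots,h_r$ be either the functions $y^k$ or the functions $e^{k\tau y}$. Each column of $h_k(\tA)\mathcal K$ lies in $\I\tR$: it is reached by applying a derivative or a translated derivative of $\pm g$ in one input channel. By (a) and \eqref{eq:module},
\begin{equation}\label{eq:Mk}
h_k(\tA)\mathcal K=M_k[A,B]\quad\text{with}\quad M_k\in\E^{m\times n\tm},\quad k=0,\dots,r.
\end{equation}
These are $r+1$ elements of a free module of rank $r$ over an integral domain. So $\sum F_kM_k=0$ with $F_k\in\E$ not all zero. By \eqref{eq:module}, $\sum F_k(A)h_k(\tA)\mathcal K=0$, and we may cancel $\mathcal K$. By Lemma~\ref{lem:joint}, $\sum F_k(x)h_k(y)$ vanishes on $\Sigma$.

The two choices of the $h_k$ give functions $H_1,H_2$ to which Lemma~\ref{lem:key} applies. By (P2) for $(A,B)$, a vertical line contains only finitely many points of $\Sigma$, and these can be covered by horizontal lines. This proves (b). By \eqref{eq:cont}, $H_1$ vanishes on $\{p=0\}$. Counting the roots for a generic $x$ gives
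\begin{equation}\label{eq:deg}
\deg p\le\deg_yH_1\le r .
\end{equation}

(b)$\Rightarrow$(c): Take $q=p^{2n-1}$ and use Lemma~\ref{lem:joint}.

(c)$\Rightarrow$(a): Write $q=\sum_{k=0}^dq_k(x)y^k$, where $q_d=1$. Let $S_0,\dots,S_{d-1}$ solve
\[
q(x,\partial_t)S_j(x,t)=0,\qquad \partial_t^kS_j(x,0)=\delta_{jk}\quad(0\le k<d).
\]
These functions are entire, and
\begin{equation}\label{eq:exp}
e^{t\tA}=\sum_{j<d}S_j(A,t)\tA^j ,
\end{equation}
because both sides solve $\sum_kq_k(A)X^{(k)}=0$ with the same initial data.

The $S_j$ are entries of the exponential of $t$ times the companion matrix of $q(x,\cdot)$. Every $d\times d$ matrix $M$ satisfies $\|e^M\|\le C(1+\|M\|)^{d-1}\max_{y\in\sigma(M)}e^{\re y}$. Hence \eqref{eq:roots} gives, for some $N$ and all $|t|\le\tT/2$,
\[
|S_j(x,t)|\le C(1+|x|)^N\exp\big(\tfrac12c(q)\tT|\re x|+C|x|^{1-1/d}\big).
\]
Fix $\kappa\in(1-1/d,1)$. Take $g\ge0$ of Gevrey class $1/\kappa$, with integral one and support in $[-\e,\e]$. Repeated integration by parts gives
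\[
|\hat g(x)|\le C\exp\big(\e|\re x|-|x|^\kappa/C\big).
\]
Put $T_0=c(q)\tT+2\e$ and $\Psi(x)=e^{T_0x/2}\hat g(x)$. For small $\e$, the matrix $\Psi(A)$ is invertible on $\p$. For $u\in L^2_{\tm}([0,\tT])$, the functions
\[
G_j(x)=\Psi(x)\int_0^{\tT}S_j(x,t-\tT/2)\,u(t)\,dt
\]
are real for real $x$ and satisfy $|G_j(x)|\le C(1+|x|)^{-1}e^{T_0(\re x)^+}$. So $G_j=\hat w_j$ with $w_j\in L^2_{\tm}([0,T_0])$. By \eqref{eq:exp},
\[
\tR u=\sum_{j<d}\hat w_j[A,B_j],\qquad B_j:=\Psi(A)^{-1}\tA^je^{\tT\tA/2}\tB .
\]
Thus $B'=(B_0,\dots,B_{d-1})$ gives an emulation with $\tm d$ inputs for every horizon $T\ge T_0$. If $T>c(q)\tT$, this can be arranged by the choice of $\e$. Otherwise choose $k$ with $kT\ge T_0$. Cutting the input into pieces of length $T$ shows that $B=(B',e^{TA}B',\dots,e^{(k-1)TA}B')$ gives an emulation with horizon $T$.
\end{proof}

We illustrate the criterion on $\p=[1,2]$. The scalar pair $(\theta,1)$ can be emulated with the drift $\theta^2$, since $y^2-x$ is weakly hyperbolic. In contrast, $(\theta^2,1)$ cannot be emulated with the drift $\theta$, nor $(\theta,1)$ with the drift $e^\theta$, whatever the input matrix and the horizon.

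The oscillators $\ddot z+2\zeta\dot z+\theta^2z=u$ can be emulated with the undamped drift, through the telegraph polynomial $y^2+2\zeta y-x^2$. For $\ddot z+2\zeta\theta\dot z+\theta^2z=u$ with $0\le\zeta<1$, no drift of this form with another damping ratio will do. Indeed, $\Sigma$ is then an infinite subset of four lines with nonreal slopes.

\section{Transmutation of inputs}\label{sec:trans}

We now prescribe $B$ as well and study the operator $K$ of Lemma~\ref{lem:gram}, which converts inputs for one ensemble into inputs for the other.

\subsection{Independent inputs}

We say that $(A,B)$ has \emph{independent inputs} if $F\in\E^m$ and $F[A,B]=0$ imply $F=0$. This holds for every uniformly ensemble controllable single-input pair $(A,b)$, since $F(A)b=0$ forces $F$ to vanish on an infinite bounded set.

Given an emulation, define $\Phi(x,\cdot)\in L^2([0,\tT],\CC^{m\times\tm})$ by
\[
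\widehat{Ku}(x)=\int_0^{\tT}\Phi(x,t)u(t)\,dt .
\]
This is an entire $L^2$-valued function of $x$, and
\begin{equation}\label{eq:Phi}
\|\Phi(x,\cdot)\|_{L^2([0,\tT])}\le Ce^{T(\re x)^+},\qquad x\in\CC .
\end{equation}

\begin{theorem}\label{thm:trans}
Suppose that $(A,B,T)$ has independent inputs and emulates the uniformly ensemble controllable $(\tA,\tB,\tT)$. Let $p$ be the spectral polynomial.
\begin{enumerate}
\item[(a)] A polynomial $q$ satisfies $q(A,\tA)=0$ if and only if $q(x,\partial_t)\Phi=0$.
\item[(b)] $\Phi$ is entire in $(x,t)$, and $\Phi(\cdot,t)[A,B]=e^{t\tA}\tB$. There is a polynomial $p_*$, monic in $y$ and with the same zeros as $p$, such that $p_*(x,\partial_t)\Phi=0$. For $x$ outside a discrete set $\Delta$, no nonzero polynomial in $\partial_t$ of lower degree annihilates $\Phi(x,\cdot)$.
\item[(c)] $T\ge c(p)\tT$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Let $q=\sum q_k(x)y^k$, and let $u$ be a test function on $(0,\tT)$. Then
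\[
F_u(x):=\int\Phi(x,t)\,q(x,-\partial_t)u(t)\,dt=\sum_kq_k(x)\,\big(K(-\partial_t)^ku\big)^{\wedge}(x)
\]
belongs to $\E^m$. Since $\tR(-\partial_t)^ku=\tA^k\tR u$, we have $F_u[A,B]=q(A,\tA)\tR u$. By independence, $F_u=0$ if and only if $q(A,\tA)\tR u=0$. By (P1), the vectors $\tR u(\theta)$ fill $\mathbb R^n$ for each $\theta$. This proves (a).

(b): By (a) and Lemma~\ref{lem:joint}, $p(x,\partial_t)^{2n-1}\Phi=0$. So $\Phi(x,\cdot)$ is a combination of the fundamental solutions of this ordinary differential equation, which are entire in $(x,t)$. Its coefficients are holomorphic in $x$, since they can be recovered locally by pairing with finitely many test functions. Hence $\Phi$ is entire, and $\tR=\R K$ gives the stated identity.

Let $d_*\ge1$ be the largest dimension, as $x$ varies, of the span of the derivatives $\partial_t^k\Phi(x,\cdot)$, $k\ge0$. The first $d_*$ of them are independent outside a discrete set $\Delta$. There the minimal monic annihilator $p_*(x,\cdot)$ has degree $d_*$, and its coefficients are holomorphic by Cramer's rule. Its roots are roots of $p(x,\cdot)$ and hence are $O(1+|x|)$. So $p_*$ extends to a polynomial, which annihilates $\Phi$ and vanishes only on $\{p=0\}$. By (a), Lemma~\ref{lem:joint} and \eqref{eq:cont}, it vanishes on all of $\{p=0\}$.

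(c): Let $c$ be a slope. Choose a root $y(x)=cx+o(|x|)$ of $p(x,\cdot)$ that is holomorphic in a root $\zeta$ of $x$ for large $|\zeta|$. Put $p_1(x,\eta)=p_*(x,\eta)/(\eta-y(x))$. By (b),
\[
p_1(x,\partial_t)\Phi(x,t)=e^{y(x)t}\gamma(\zeta),
\]
where $\gamma$ is holomorphic and not identically zero. For a test function $w$ with integral one, $\gamma=\int\Phi\;p_1(x,-\partial_t)(we^{-yt})\,dt$. Use a fixed $w$ supported in $(\tT-\e,\tT)$ if $c\re x>0$, and a fixed $w$ supported in $(0,\e)$ otherwise. Then \eqref{eq:Phi} gives
\[
\log\|\gamma\|\le T(\re x)^+-\tT(c\re x)^++\e|c||x|+o(|x|).
\]
For a nonzero entry of $\gamma$, consider the mean of the logarithm of its modulus over the $\zeta$-circle on which $|x|=\rho$. This mean is at most
\[
\rho\,\big((T-|c|\tT)/\pi+\e|c|+o(1)\big).
\]
It is also convex in $\log\rho$, hence at least $-C\log\rho$ for large $\rho$. Letting $\rho\to\infty$ and then $\e\to0$ gives $T\ge|c|\tT$.
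\end{proof}

In the time domain, part (b) says that the Schwartz kernel $k(s,t)$ of $K$, extended by zero in $s$, solves the weakly hyperbolic equation $p_*(-\partial_s,\partial_t)k=0$ on $\mathbb R\times(0,\tT)$. In this sense the emulation is a transmutation. For a scalar single-input reference pair, the spectral polynomial gives the exact resources that are needed.

\begin{corollary}\label{cor:scalar}
Let $n=\tm=1$, and assume the equivalent conditions of Theorem~\ref{thm:main}. The least number of inputs with which the drift $A$ emulates $(\tA,\tB,\tT)$ for some horizon is $\deg p$. With this number of inputs, the infimum of the possible horizons is $c(p)\tT$.
\end{corollary}

\begin{proof}
Here $p(A,\tA)=0$, so Theorem~\ref{thm:main} gives everything except the lower bound on $T$. By Theorem~\ref{thm:trans}(c), it suffices to show that an emulation with $m=\deg p$ has independent inputs.

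Suppose that $F[A,B]=0$ with $0\ne F\in\E^m$, and take $h_k=y^k$ in \eqref{eq:Mk}. The $m+1$ vectors $F,M_0,\dots,M_{m-1}\in\E^m$ satisfy a nontrivial linear relation, and it must involve some $M_k$. As in the proof of Theorem~\ref{thm:main}, we obtain a nonzero $H_1$ that vanishes on $\Sigma$, now with $\deg_yH_1<m$. This contradicts the first inequality in \eqref{eq:deg}.
\end{proof}

\subsection{Single-input ensembles}

For one input, Theorem~\ref{thm:main} bounds the degree of $p$ by $n\tm$. In fact the degree is at most two, and emulation can be tested by the estimate \eqref{eq:Phi} alone.

\begin{theorem}\label{thm:single}
Let $(\tA,\tB)$ be uniformly ensemble controllable, and let $(A,b)$ have one input. Then $(A,b,T)$ emulates $(\tA,\tB,\tT)$ if and only if there are a real polynomial
\begin{equation}\label{eq:types}
p=y-\alpha x-\beta\quad\text{or}\quad p=(y-\beta)^2-\alpha^2(x-\gamma)^2-\delta,\qquad\alpha\ne0,
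\end{equation}
and an entire $\Phi\colon\CC^2\to\CC^{1\times\tm}$ that satisfies \eqref{eq:Phi} and
\[
p(x,\partial_t)\Phi=0,\qquad\Phi(\cdot,t)[A,b]=e^{t\tA}\tB .
\]
In this case $p$ can be taken to be the spectral polynomial. It satisfies $p(A,\tA)=0$ and $|\alpha|\tT\le T$, and it has degree one if $n$ is odd.
\end{theorem}

\begin{proof}
Assume emulation. Let $p$ be the spectral polynomial and $d=\deg p$. By Theorem~\ref{thm:trans}, it remains to show that $p_*=p$, that $p$ has the form \eqref{eq:types}, and that $d=2$ forces $n$ to be even.

\emph{Step 1: counting eigenvalues.} The polynomial $p$ is square-free, and its zero set contains no horizontal or vertical line. After adding finitely many points to $\Delta$, the roots $y_1(x),\dots,y_d(x)$ are therefore distinct and locally holomorphic off $\Delta$, with $y_j'\ne0$. If $y_j$ has multiplicity $e_j$ in $p_*(x,\cdot)$, then
\[
\Phi(x,t)=\sum_{j=1}^de^{y_j(x)t}g_j(x,t),
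\]
where $g_j$ is a polynomial in $t$ of exact degree $e_j-1$ with holomorphic coefficients.

By (P2), $\sigma(A(\theta))$ avoids $\Delta$ for all but finitely many $\theta$. Fix such a parameter, and let $\ell(\lambda)$ and $\tilde\ell(\mu)$ be the algebraic multiplicities of the eigenvalues of $A(\theta)$ and $\tA(\theta)$. Let $\lambda\in\sigma(A(\theta))$ and $\ell=\ell(\lambda)$. Since $b(\theta)$ is cyclic, there is a $v\in\CC^n$ with $v^\trans F(A(\theta))b(\theta)=F^{(\ell-1)}(\lambda)$ for all entire $F$. Hence
\[
v^\trans e^{t\tA(\theta)}\tB(\theta)=\partial_x^{\ell-1}\Phi(\lambda,t).
\]
On the right, $e^{y_j(\lambda)t}$ is multiplied by a polynomial of exact degree $\ell+e_j-2$. So $y_j(\lambda)$ is an eigenvalue of $\tA(\theta)$, with $\tilde\ell(y_j(\lambda))\ge\ell(\lambda)+e_j-1$. A given $\mu$ occurs as $y_j(\lambda)$ for at most $\deg_xp$ pairs $(\lambda,j)$. Summation gives
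\[
dn\le\sum_{\lambda,j}\big(\ell(\lambda)+e_j-1\big)\le\sum_{\lambda,j}\tilde\ell(y_j(\lambda))\le n\deg_xp\le dn .
\]
Equality holds throughout, with the following consequences.
\begin{enumerate}
\item[(i)] All $e_j$ equal one, so $p_*=p$.
\item[(ii)] $\deg_xp=d$, so no slope is zero.
\item[(iii)] For $\mu\in\sigma(\tA(\theta))$, the polynomial $p(\cdot,\mu)$ has $d$ distinct roots. All of them are eigenvalues of $A(\theta)$ of multiplicity $\tilde\ell(\mu)$.
\end{enumerate}

\emph{Step 2: the degree is at most two.} Call $x,x'\in\CC$ neighbours if $p(x,y)=p(x',y)=0$ for some $y$. Let $X_k(x)$ be the set of points reached from $x$ in at most $k$ such steps. By (ii), $p$ has a constant leading coefficient in each variable. Iterated resultants therefore give a polynomial $r_k(x,x')$, monic in $x'$, such that $X_k(x)$ is the set of roots of $r_k(x,\cdot)$.

For $\theta$ as in Step~1 and $x\in\sigma(A(\theta))$, we have $X_k(x)\subset\sigma(A(\theta))$. Thus $X_k(x)$ has at most $n$ elements for infinitely many $x$. The number of distinct roots of $r_k(x,\cdot)$ is maximal off a finite set, so this bound holds for all $x$ and $k$. Consequently, $X_n(x)$ is the whole class of $x$ under the equivalence relation generated by neighbours.

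Let $r_*$ be the square-free part of $r_n$, monic of degree $\nu$ in $x'$. As $x\to\infty$, the quotients $x'/x$ with $x'\in X_n(x)$ approach a finite set of products of quotients of slopes. These numbers are real and nonzero. Hence $\phi(x):=r_*(x,0)$ has degree $\nu$. For generic $x$, the class of $x$ has $\nu$ elements, and $(-1)^\nu\phi(x)$ is their product. So $\phi$ is constant on this class, which is therefore a full fibre of $\phi$. The quotients $x'/x$ along the fibres of $\phi$ approach all $\nu$th roots of unity. These must be real, so $\nu\le2$.

The roots of $p(\cdot,y)$ lie in one class, and hence $d\le\nu\le2$. If $d=1$, then $p$ has the first form in \eqref{eq:types}. If $d=2$, then for generic $y$ the roots of $p(\cdot,y)$ form a fibre of the quadratic $\phi$. Their sum is thus a constant $2\gamma$, and $p=a(x-\gamma)^2+\psi(y)$. Since $p$ is real with real nonzero slopes, this is the second form in \eqref{eq:types}. By (iii), the eigenvalues of $A(\theta)$ then split into two-element sets $\{\lambda,2\gamma-\lambda\}$ with equal multiplicities. So $n$ is even.

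\emph{Step 3: the converse.} Let $p$ and $\Phi$ be as stated, and put $F(x)=\int_0^{\tT}\Phi(x,t)u(t)\,dt$ for $u\in L^2_{\tm}([0,\tT])$. By \eqref{eq:Phi}, $|F(x)|\le Ce^{T(\re x)^+}$. For large real $|\xi|$ we have
\[
\Phi(i\xi,t)=\sum_\pm g_\pm(\xi)e^{y_\pm t},\qquad y_\pm=\pm i\alpha\xi+O(1),
\]
where only the first term is present if $p$ is affine. The $L^2$-norms of these exponentials are bounded below, and their inner product tends to zero. So \eqref{eq:Phi} shows that $g_\pm$ are bounded. By Taylor expansion,
\[
|\hat u(y_\pm)|\le\sum_{k\ge0}\frac{C^k}{k!}\,\big|\widehat{t^ku}(\pm i\alpha\xi)\big| ,
\]
which is square integrable in $\xi$ by Plancherel's theorem. Thus $F\in L^2(i\mathbb R)$, and $F=\hat w$ with $w\in L^2([0,T],\CC)$. Since $F[A,b]=\tR u$, the real part of $w$ reaches $\tR u$.
\end{proof}

The quadratic case occurs, even with equal reachable spaces. For $\omega\in\mathbb R$ let
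\begin{equation}\label{eq:example}
A_\omega(\theta)=\begin{pmatrix}0&1\\-\theta-\omega&0\end{pmatrix},\qquad b_\omega=e^{-TA_\omega/2}\,\mathrm e_2 ,
\end{equation}
where $\mathrm e_1,\mathrm e_2$ is the standard basis. Since $A_\omega^2=-(\theta+\omega)I$ and $A_\omega\mathrm e_2=\mathrm e_1$, these pairs are uniformly ensemble controllable by the Weierstrass theorem. With $y^2=x^2+\omega-\tilde\omega$, put
\[
\Phi(x,t)=e^{Tx/2}\Big(\cosh\big((t-\tfrac T2)y\big)+\frac xy\sinh\big((t-\tfrac T2)y\big)\Big).
\]
This entire function satisfies $\Phi(\cdot,t)[A_\omega,b_\omega]=e^{tA_{\tilde\omega}}b_{\tilde\omega}$. It satisfies \eqref{eq:Phi} with $\tT=T$, because $y=\pm x+O(1)$. Hence all pairs \eqref{eq:example} have the same reachable space at time $T$. The operator $K$ is here the transpose of the classical Sturm--Liouville transformation operator for a constant potential, cf.\ \cite{Mar}.

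\section{Ensembles with the same kernel}\label{sec:kernel}

The kernel $Q$ records both the reachable targets and the minimal energy needed for each of them. This additional information removes the freedom seen in \eqref{eq:example}. Replacing $(A,B,T)$ by $(TA,\sqrt T\,B,1)$ does not change $Q$, so we normalize the horizons to one.

\begin{theorem}\label{thm:kernel}
Let $(A,B)$ and $(\tA,\tB)$ be uniformly ensemble controllable, and let $T=\tT=1$.
\begin{enumerate}
\item[(a)] Let $m=\tm=1$, with $n$ arbitrary. Then $Q=\tilde Q$ if and only if $(\tA,\tB)$ is one of the four pairs $(A,\pm B)$ and $(-A,\pm e^{A}B)$.
\item[(b)] Let $n=1$, with $m,\tm$ arbitrary. If $Q=\tilde Q$, then the spectral polynomial is a product of factors $y-\frac lkx$ with integers $1\le k\le\tm$ and $1\le|l|\le m$. Each such ratio occurs for suitable ensembles.
\end{enumerate}
\end{theorem}

\begin{proof}
If $Q=\tilde Q$, each ensemble emulates the other by Lemma~\ref{lem:gram}. The functions $w_{\theta,v}(s)=B(\theta)^\trans e^{sA(\theta)^\trans}v$, $v\in\mathbb R^n$, have the inner products $v^\trans Q(\theta,\eta)v'$. So $w_{\theta,v}\mapsto\tilde w_{\theta,v}$ extends to a surjective linear isometry $V$ between the closed spans of these two families.

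(a): Let $D=d/ds$, and let $H^k$ and $H^k_0$ be the Sobolev spaces on $(0,1)$. The complexified span of the $w_{\theta,v}$ contains $e^{\lambda s}$ for an infinite bounded set of exponents $\lambda$. A functional on $H^2$ that annihilates these functions annihilates all exponentials, by the identity theorem, and hence vanishes. So both spans are dense in $H^2$, and $V$ is an orthogonal operator on $L^2(0,1)$.

By Theorem~\ref{thm:single}, $\psi(\tA)=\phi(A)$ for real quadratics $\phi,\psi$ with positive leading coefficients. In the affine case we obtain this by squaring. It follows that $V\phi(D)w_{\theta,v}=\psi(D)Vw_{\theta,v}$. Taking closures, we get $VH^2=H^2$ and $V\phi(D)=\psi(D)V$ on $H^2$. Taking adjoints, we get $VH^2_0=H^2_0$ and $V\phi(-D)=\psi(-D)V$ on $H^2_0$. Subtraction yields
\[
\phi'(0)\,VD=\psi'(0)\,DV\quad\text{on }H^2_0 .
\]
The two coefficients are therefore both zero or both nonzero. In the second case $DV=cVD$ on $H_0^2$ with $c\ne0$. By taking adjoints, $VH^1=H^1$ and the same identity holds on $H^1$, so it can be applied twice on $H^2$. In either case,
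\[
D^2V=V(aD^2+a_0)\quad\text{on }H^2
\]
for some $a>0$ and $a_0\in\mathbb R$.

For $u\in H^2_0$ this gives $\|DVu\|^2=a\|Du\|^2-a_0\|u\|^2$, so $VH^1_0=H^1_0$. Hence $D^2$ and $aD^2+a_0$, both with Dirichlet conditions, are unitarily equivalent. Comparing the two largest eigenvalues shows that $a=1$ and $a_0=0$. Thus $V\sin(k\pi s)=\epsilon_k\sin(k\pi s)$ with $\epsilon_k=\pm1$, and $V$ commutes with the reflection $Ju(s)=u(1-s)$.

As $V$ also preserves $\ker D^2$, the functions $1$ and $s-\frac12$ are eigenfunctions of $V$. The sine coefficients of the first are nonzero for all odd $k$, and those of the second for all even $k$. So $\epsilon_k$ depends only on the parity of $k$, which means $V\in\{\pm I,\pm J\}$. Therefore $e^{s\tA}\tB$ equals $\pm e^{sA}B$ or $\pm e^{(1-s)A}B$, and (P1) gives the four stated pairs. Conversely, the substitution $s\mapsto1-s$ shows that these pairs have the same kernel.

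(b): Let $\Gamma$ be the graph of the complexification of $V$. It is a closed subspace. Consider the set of $(x,y)\in\CC^2$ for which
\begin{equation}\label{eq:graph}
(e^{xs}v,\ e^{ys}\tilde v)\in\Gamma\quad\text{for some }(v,\tilde v)\in\CC^m\times\CC^{\tm}\setminus\{0\}.
\end{equation}
This set contains $\Sigma$. It is the common zero set of a family of entire functions, namely the maximal minors of the map $(v,\tilde v)\mapsto(e^{xs}v,e^{ys}\tilde v)+\Gamma$. By \eqref{eq:cont} it contains $\{p=0\}$. Since $V$ is isometric, both $v$ and $\tilde v$ in \eqref{eq:graph} are nonzero.

Let $Z$ be an irreducible component of $\{p=0\}$. It contains infinitely many points of $\Sigma\subset\mathbb R^2$, so it is invariant under conjugation. For $\xi\in\mathbb R$ and $j=0,\dots,\tm$, put $x_j=i(\xi+2\pi j)$. Choose $y_j$ with $(x_j,y_j)\in Z$, and choose $v_j,\tilde v_j$ as in \eqref{eq:graph}. The functions $e^{x_js}v_j$ are mutually orthogonal, hence so are the functions $e^{y_js}\tilde v_j$. But two of the $\tm+1$ nonzero vectors $\tilde v_j\in\CC^{\tm}$, say with indices $j>j'$, are not orthogonal. For these indices $\int_0^1e^{(y_j+\bar y_{j'})s}ds=0$. Thus
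\[
(x_j,y_j)+(\bar x_{j'},\bar y_{j'})=\omega:=2\pi i\,(k,l),\qquad k=j-j',\quad l\in\mathbb Z\setminus\{0\}.
\]
Some triple $(j,j',l)$ occurs for uncountably many $\xi$. Then $Z\cap(\omega-Z)$ is infinite, so $Z=\omega-Z$. Conjugation gives $Z=-\omega-Z$, and hence $Z=Z+2\omega$. An irreducible algebraic curve with this invariance is a line of slope $l/k$. The identity $Z=\omega-Z$ forces this line to pass through the origin. In lowest terms, its slope has denominator at most $\tm$. Exchanging the two ensembles bounds the modulus of the numerator by $m$.

Finally, the scalar pair with drift $\theta/k$ and input matrix
\[
k^{-1/2}\big(1,\ e^{\theta/k},\ \dots,\ e^{(k-1)\theta/k}\big)
\]
has the kernel $\int_0^1e^{s(\theta+\eta)}ds$ for every $k\ge1$. So it has the same dense reachable space as $(\theta,1)$. Comparing the pairs for $|l|$ and $k$, padded with zero columns, gives the ratio $|l|/k$. The time reversal $(A,B)\mapsto(-A,e^AB)$ changes its sign.
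\end{proof}

Two cases are not classified here. For a prescribed input matrix with $m\ge2$ columns, Theorems~\ref{thm:main} and~\ref{thm:trans} give only necessary conditions for emulation. For equal kernels with $n\ge2$ and several inputs, we obtain the hyperbolic relation in both directions, but we do not determine which spectral polynomials occur.

\end{document}
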